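# Limit Points of a Random Zeroth-Order Extragradient Algorithm with Anisotropic Gaussian Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether the covariance of the search directions can change the points to which the Gaussian smoothing Zeroth-Order ExtraGradient (ZO-EG) algorithm converges. The matrix $B$ defining this covariance cancels from the mean of the random oracle as the smoothing vanishes. We show that its effect is governed by the product of the step size $h$ and the condition number $\kappa$ of $B$. When $h\kappa$ is small, the algorithm attracts to and avoids the same hyperbolic stationary points as the descent-ascent flow. When $h\kappa$ is a large constant, a suitable $B$ makes any generic stationary point of positive index attracting, however small $h$ is. These points include strict local maxima of minimisation problems in even dimension. In the plane, the index condition is also necessary, and a diagonal $B$ gives global almost sure convergence on a class of nonconvex-nonconcave games with no Minty assumption. Finally, if $B$ may vary periodically, a nondegenerate stationary point can be made attracting if and only if its Jacobian is not a negative multiple of the identity.

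## 1 Introduction

Algorithms for nonconvex-nonconcave min-max problems are usually understood through the descent-ascent flow. With vanishing step sizes, a wide family of first-order and Zeroth-Order (ZO) methods tracks this flow and inherits its attractors, including limit cycles (Hsieh et al., 2021). The known ways of changing the limit points, such as timescale separation and long extrapolation steps, alter the mean update.

ZO methods have a design parameter that leaves the mean update alone. Farzin et al. (2025) draw search directions $u\sim\mathcal N(0,B^{-1})$ and step along $Bu$. Unlike Nesterov and Spokoiny (2017), they do not multiply the oracle by $B^{-1}$, so $B$ shapes the noise without preconditioning the gradient. Their mean-square bounds favour $\kappa=1$. They list the choice of $B$ and the nature of the limit points as two directions for further work.

In this paper, we show that the first of these determines the second. With an asymptotically unbiased oracle and arbitrarily small steps, the matrix $B$ can decide where the algorithm converges.

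### 1.1 Contributions

We study $\min_{x\in\mathbb R^n}\max_{y\in\mathbb R^m}f(x,y)$, allowing $m=0$. Let $A$ be the Jacobian of $(\nabla_xf,-\nabla_yf)$ at a stationary point.

- For small $h\kappa$, the spectrum of $A$ decides stability, uniformly over $B$ (Theorem 1).
- For large constant $h\kappa$, a fixed $B$ makes the point attracting whenever $A$ has distinct eigenvalues and $\det A>0$. For generic square bilinear games, $B$ can be block diagonal (Theorem 2). Thus $\kappa\asymp1/h$ is the sharp scale for overturning hyperbolic instability.
- In the plane, $\det A>0$ is necessary at this scale (Theorem 3). We also prove a global convergence result for planar games (Theorem 4).
- For periodic sequences of matrices, we classify the attainable nondegenerate points in every dimension (Theorem 5).

On $f=xy$, moderate anisotropy is enough. ZO descent-ascent with small steps converges almost surely when $\kappa>5+2\sqrt6$ and avoids the solution when $\kappa<5+2\sqrt6$ (Proposition 1).

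### 1.2 Related work

**Limit points in min-max optimisation:** Daskalakis and Panageas (2018), Jin et al. (2020) and Chae et al. (2023) describe the stable points of first-order methods. Shugart and Altschuler (2025) make descent-ascent converge on convex-concave problems using negative step sizes. Global results under the weak Minty condition cover the range $\rho L<1$ (Alacaoglu et al., 2024). We keep the step sizes positive, small and equal for both players.

**Stability of ZO methods:** Flokas et al. (2019) prove saddle avoidance for finite-difference gradients. Ren et al. (2023) prove escape from saddles for two-point estimators with an added isotropic perturbation. Song et al. (2026) determine mean-square stability thresholds for two-point methods in minimisation. The stabilisation proved here is invisible to mean-square analysis (Remark 1).

**Lyapunov exponents of stochastic gradient descent:** Ziyin et al. (2022, 2023) show that minibatch noise can make maxima and saddles attracting. Their rank-one criterion involves the step size times the noise variance, which is the analogue of our $h\kappa$. Chemnitz and Engel (2024) rigorously connect a Lyapunov exponent to the possible limits of stochastic gradient descent, and Lemma 1 follows the same principle. In those works, the noise comes from the data. Here $f$ is deterministic and given, and we ask which points the restricted noise of a Gaussian oracle can stabilise.

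**Stabilisation by noise:** This phenomenon is classical (Arnold et al., 1983; Khasminskii, 2012). Our planar diffusion limit is an oscillator with noisy damping, of the kind studied by Kozin and Prodromou (1971). Crauel et al. (2003) study noise in high-gain feedback. The normal form used for Theorem 2 is standard in control (Isidori, 1995), and Theorem 3 resembles the odd-number limitation of delayed feedback (Nakajima, 1997). In our setting, the high-gain limit always leaves a neutral direction. Lemma 2 controls that direction by a logarithmic correction.

**Outline:** Section 2 sets up the problem and the algorithm. Section 3 states the main results, Section 4 gives examples, and Section 5 concludes. All proofs are in the appendices.

**Notation:** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. A matrix is Hurwitz if all its eigenvalues have negative real part. The derivative along a vector $b$ is $\partial_b$. The letters $a$ and $C$ denote positive constants that may change between occurrences. For random quantities, $O(\cdot)$ is meant in every $L^p$ with $p<\infty$.

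## 2 Preliminaries, Problem of Interest, and Algorithm

### 2.1 Preliminaries and Problem of Interest

Let $z=(x,y)$, $d=n+m\ge2$, $J=\operatorname{diag}(I_n,-I_m)$ and $F=J\nabla f$. The following assumption holds throughout.

**Assumption 1.** The function $f$ is twice continuously differentiable with bounded Hessian. The point $z^*$ satisfies $F(z^*)=0$, and $A=\nabla F(z^*)$ is invertible.

The *index* of $z^*$ is the sign of $\det A$. Let $\alpha$ be the largest real part of an eigenvalue of $-A$. For the flow $\dot z=-F(z)$, the point $z^*$ is stable if $\alpha<0$ and unstable if $\alpha>0$. The corresponding notions for Algorithm 1 below are as follows.

**Definition 1 (Attracting and avoided points).** The point $z^*$ is *attracting* if the probability that $z_k\to z^*$ at a geometric rate tends to one as $|z_0-z^*|+\mu_0\to0$. It is *avoided* if, for each $\mu_0>0$, we have $\Pr(z_k\to z^*)=0$ for all but countably many $z_0$.

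**Problem 1.** Determine which stationary points can be made attracting, at arbitrarily small step sizes, by choosing the sampling covariance alone.

### 2.2 The Algorithm and Its Linearisation

For $B\succ0$ and $u\sim\mathcal N(0,B^{-1})$, the random oracle is
$$G_\mu(z;u)=\frac{f(z+\mu u)-f(z)}{\mu}\,JBu .$$
We fix $\theta\ge0$ and $\beta\in(0,1)$, and constants may depend on them.

> **Algorithm 1 (ZO-EG).** Input: $z_0$, $h>0$, $\mu_0>0$, and a constant or periodic sequence $B_k\succ0$. For $k=0,1,\dots$:
> 1. Set $B=B_k$ and $\mu_k=\mu_0\beta^k$. Draw independent $\hat u_k,u_k\sim\mathcal N(0,B^{-1})$.
> 2. Compute $\hat z_k=z_k-\theta h\,G_{\mu_k}(z_k;\hat u_k)$.
> 3. Compute $z_{k+1}=z_k-h\,G_{\mu_k}(\hat z_k;u_k)$.

This is the scheme of Farzin et al. (2025) with $h_1=\theta h$ and $h_2=h$, where the smoothing parameter decreases so that exact convergence is possible. The case $\theta=0$ is ZO descent-ascent. Those authors take $B$ constant and *block diagonal*, with one block per player. We allow general $B$ and say when a block diagonal choice suffices. For $m=0$ there is no difference.

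Put $S=JBJ$. It has the same condition number $\kappa$ as $B$, and it equals $B$ in the block diagonal case. Then
$$G_\mu(z;u)=N\int_0^1F(z+t\mu u)\,dt,\qquad N=S^{1/2}\xi\xi^\top S^{-1/2},\qquad \xi=S^{1/2}Ju\sim\mathcal N(0,I).\tag{1}$$
The Gaussian moment formulas give
$$E[N]=I,\qquad E[Npp^\top N^\top]=(p^\top S^{-1}p)\,S+2pp^\top .\tag{2}$$
Linearising an iteration at $z=z^*$, $\mu=0$ gives independent random matrices and their products:
$$M_k=I-hN_kA(I-\theta h\hat N_kA),\qquad \Phi_k=M_{k-1}\cdots M_0 .$$
Their *Lyapunov exponent* is $\gamma=\lim_k k^{-1}E\log\|\Phi_k\|$, where $k$ runs over multiples of the period. By subadditivity, the limit is also the infimum.

**Lemma 1.** If $\gamma<0$, then $z^*$ is attracting. If in addition $f$ is quadratic, then $z_k\to z^*$ almost surely at a geometric rate for all $z_0$ and $\mu_0$. If $\gamma>0$, then $z^*$ is avoided.

Lemma 1 is proved in Appendix A.

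## 3 Main Results

Sections 3.1–3.3 treat a constant matrix $B$, and Section 3.4 treats periodic sequences. The theorems are proved in Appendix B.

### 3.1 Small Values of $h\kappa$

**Theorem 1.** For every $\varepsilon>0$ there is $K_0>0$, depending only on $A$, $\theta$ and $\varepsilon$, such that every $h>0$ and $B\succ0$ with $h\kappa\le K_0$ satisfy
$$|\gamma/h-\alpha|\le\varepsilon .$$
In particular, for sufficiently small $h\kappa$, the point $z^*$ is attracting if $\alpha<0$ and avoided if $\alpha>0$.

The bound is uniform in $B$, so it allows $\kappa\to\infty$ as $h\to0$. Avoidance needs no added perturbation.

### 3.2 Large Values of $h\kappa$

For orthonormal vectors $b,c$, define
$$S_\kappa(b,c)=I+(\kappa^{1/2}-1)bb^\top+(\kappa^{-1/2}-1)cc^\top .$$
This matrix has condition number $\kappa$. It is block diagonal when each of $b,c$ involves only one player's variables. With $S=S_\kappa(b,c)$ and $h\kappa=K$ fixed, the linearised iteration has the limiting generator
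$$\mathcal G=-\langle Az,\nabla\rangle+\tfrac K2\,(c^\top Az)^2\,\partial_b^2 .\tag{3}$$
The next lemma supplies a Lyapunov function for generators of this kind.

**Lemma 2.** Write $\zeta=(w,v)\in\mathbb R^{d-1}\times\mathbb R$. Fix $L\ge1$, a vector $e\ne0$ and a matrix $Z$ such that $D(w):=-\langle w,Zw\rangle\ge0$ for all $w$ and $Z-ee^\top$ is Hurwitz. Call $U\in\mathbb R$ *admissible* at $\zeta$ if
$$|U+\omega\langle e,w\rangle|\le L\big(|v|+D(w)^{1/2}\big)\quad\text{for some }\omega\in[1/L,L].$$
Let
$$\mathcal L=\langle Zw+ve,\nabla_w\rangle+U\partial_v+\tfrac{\sigma^2}2v^2\partial_v^2 .$$
For every sufficiently large $\sigma$, there are $q\in(0,1]$, $a>0$ and a function $V$ such that $\mathcal LV\le-aV$ for all $\zeta\neq0$ and all admissible $U$. The function $V$ is smooth and positive away from the origin, and positively homogeneous of degree $q$.

Lemma 2 is proved in Appendix A. It leads to the main theorem of this subsection.

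**Theorem 2.** Suppose that one of the following holds.

1. The eigenvalues of $A$ are distinct and $\det A>0$.
2. We have $n=m$, and $A$ is the Jacobian of a bilinear game $x^\top Qy$ in which $Q$ has distinct nonzero singular values.

Then there are orthonormal $b,c$ with the following property. For every sufficiently large $K$, there are $a,h_0>0$ such that
$$B=JS_{K/h}(b,c)J\quad\text{and}\quad h\le h_0\qquad\Longrightarrow\qquad\gamma\le-ah .$$
In particular, $z^*$ is attracting. For fixed $K$, the same conclusion holds uniformly for all Jacobians in a neighbourhood of $A$.

In case 2, $B$ is block diagonal. If $d=2$ and $\det A>0$, then every orthonormal pair with $c^\top Ab\ne0$ works, whether or not the eigenvalues are distinct.

Informally, the noise drives $c^\top F$ towards zero in the way that a geometric Brownian motion tends to zero. In case 1, the vectors are chosen so that the remaining motion contracts every direction but one. The sign of $\det A$ decides what happens in that last direction. The steps remain small: without smoothing error, their root mean square length is $O(\sqrt h)\,|F(z_k)|$.

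Taking $m=0$ gives the following consequence.

**Corollary 1.** In a minimisation problem, suppose that $\nabla^2f(z^*)$ has distinct eigenvalues, an even number of which are negative. Then for every sufficiently small $h$, some $B$ with $\kappa=O(1/h)$ makes $z^*$ attracting. This includes generic strict local maxima in even dimension.

**Remark 1.** For quadratic $f$, we have $E[z_k]-z^*=(I-hA+\theta h^2A^2)^k(z_0-z^*)$ for every $B$. If $\alpha>0$ in Theorem 2, the mean therefore diverges for almost every $z_0$, although almost every trajectory converges. The result cannot be strengthened to convergence in mean.

### 3.3 Planar Problems

In two dimensions, the index condition cannot be removed.

**Theorem 3.** Let $d=2$ and $\det A<0$. For every $K$ there is $h_0>0$ such that $z^*$ is avoided whenever $h\le h_0$ and $h\kappa\le K$.

For $n=m=1$, we have $\det A=-\det\nabla^2f(z^*)$. Since rescaling $B$ does not change $\gamma$, Theorems 2 and 3 give a classification.

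**Corollary 2.** Let $n=m=1$ and $\partial_{xy}f(z^*)\ne0$. The following statements are equivalent.

1. $\det\nabla^2f(z^*)<0$.
2. The point $z^*$ is attracting along some sequence of pairs $(h,B)$ with $h\to0$ and $h\kappa$ bounded.
3. For every sufficiently large $K$ and then every sufficiently small $h$, the matrix $B=\operatorname{diag}(K/h,1)$ makes $z^*$ attracting.

The first condition is unchanged when $f$ is replaced by $-f$. Thus local attraction in this regime does not depend on which player minimises. The same diagonal matrix also gives a global result.

**Theorem 4.** Let $f(x,y)=g_1(x)+xy-g_2(y)$ on $\mathbb R^2$, with $g_1''$ and $g_2''$ bounded. Put $\varphi(y)=y+g_1'(g_2'(y))$, and suppose that
$$(y-y^*)\varphi(y)\ge a_*(y-y^*)^2\quad\text{for all }y\text{ and some }a_*>0 .$$
For every sufficiently large $K$, there are $q\in(0,1]$ and $a,C,h_0>0$ such that, for $h\le h_0$, $B=\operatorname{diag}(K/h,1)$ and every $z_0$,
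$$E|z_k-z^*|^q\le C(1-ah)^k|z_0-z^*|^q+C\sum_{j<k}(1-ah)^{k-1-j}\mu_j^q .\tag{4}$$
Consequently, $z_k\to z^*$ almost surely at a geometric rate.

The bound (4) holds for any positive sequence $\mu_j$. For a constant $\mu$, it gives $\limsup_k E|z_k-z^*|^q\le C\mu^q/(ah)$.

### 3.4 Periodic Sampling Matrices

The index obstruction disappears when $B$ may vary.

**Theorem 5.**

1. Suppose that $A$ is not a multiple of $I$. For every sufficiently small $s>0$, there are a periodic sequence of orthonormal pairs $(b_k,c_k)$ and constants $a,h_0>0$ such that $B_k=JS_{s^2/h^2}(b_k,c_k)J$ gives $\gamma\le-a$ for all $h\le h_0$.
2. If $\nabla^2_{xy}f(z^*)$ has rank at least two, and $\nabla^2_{xx}f(z^*)$ and $\nabla^2_{yy}f(z^*)$ are nonzero, then all these $B_k$ can be block diagonal.
3. If $A$ is a negative multiple of $I$, then $z^*$ is avoided for every $h>0$ and every periodic sequence $B_k$.

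Theorem 1 covers positive multiples of $I$. Hence the negative multiples of $I$ are the only invertible Jacobians that periodic sampling cannot stabilise. In part 1, the contraction per iteration does not deteriorate as $h\to0$.

## 4 Examples

### 4.1 The Bilinear Game

For $f=xy$ we have $\alpha=0$, and a bounded condition number already changes the outcome.

**Proposition 1.** Let $f=xy$ and $B=\operatorname{diag}(\kappa,1)$ with $\kappa$ fixed. As $h\to0$,
$$\gamma=h^2\Big(1-\theta-\frac{(\kappa-1)^2}{8\kappa}\Big)+O(h^3).$$

The proof is in Appendix B. To leading order, $\kappa=1$ gives the worst almost sure rate. For $\theta=0$, the sign changes at $\kappa=5+2\sqrt6\approx9.9$.

### 4.2 Games with Cycles or Large Weak Minty Parameter

Theorem 4 applies to $f=xy-g_2(y)$ for every $g_2$ with bounded second derivative, because then $\varphi(y)=y$. One instance is Example 5.1 of Hsieh et al. (2021), $f=xy+\varepsilon(y^2/2-y^4/4)$, with the quartic modified far from the origin. Its flow has an attractor containing no stationary point, yet Algorithm 1 converges to the origin from every start.

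Another instance is $f=xy+\lambda y^2/2$ with $\lambda>0$. On the line $x=-\lambda y$, the weak Minty inequality $\langle F(z),z\rangle\ge-\rho|F(z)|^2$ forces $\rho\ge\lambda$. The Lipschitz constant of $F$ is at least $\lambda$, so the product $\rho L$ is unbounded over this family.

### 4.3 Descent to a Maximum

Let $m=0$ and $f=-(x_1^2+2x_2^2)/2$. Theorem 2 applies with $b=(1,1)/\sqrt2$ and $c=(1,-1)/\sqrt2$, so ZO gradient descent converges almost surely to the global maximum. By contrast, Theorem 3 shows that the saddle of $(x_1^2-x_2^2)/2$ is avoided in the same regime.

## 5 Conclusion and Future Research Directions

The sampling covariance of ZO-EG can change its limit points, and $h\kappa\asymp1$ is the scale at which hyperbolic instability can be overturned. We obtained a classification for periodic matrices in every dimension, and for constant matrices in coupled planar games at that scale.

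Three questions remain open. We do not know whether a constant $B$ can stabilise a point of negative index at small step sizes when $d\ge3$. We have not characterised the points that a constant block diagonal $B$ can stabilise in higher dimensions. Finally, outside the planar game setting, our matrices depend on the Hessian at the target, and it would be useful to select them from function values.

## References

- A. Alacaoglu, D. Kim, S. J. Wright. Revisiting inexact fixed-point iterations for min-max problems: stochasticity and structured nonconvexity. *ICML*, 2024.
- L. Arnold, H. Crauel, V. Wihstutz. Stabilization of linear systems by noise. *SIAM J. Control Optim.* 21, 1983.
- A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8, 2001.
- J. Chae, K. Kim, D. Kim. Two-timescale extragradient for finding local minimax points. arXiv:2305.16242, 2023.
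- D. Chemnitz, M. Engel. Characterizing dynamical stability of stochastic gradient descent in overparameterized learning. arXiv:2407.20209, 2024.
- H. Crauel, I. Matsikis, S. Townley. Noise assisted high-gain stabilization: almost surely or in second mean. *SIAM J. Control Optim.* 42, 2003.
- C. Daskalakis, I. Panageas. The limit points of (optimistic) gradient descent in min-max optimization. *NeurIPS*, 2018.
- A. A. Farzin, Y.-M. Pun, P. Braun, A. Lesage-Landry, Y. Diouane, I. Shames. Min-max optimisation for nonconvex-nonconcave functions using a random zeroth-order extragradient algorithm. arXiv:2504.07388, 2025.
- L. Flokas, E.-V. Vlatakis-Gkaragkounis, G. Piliouras. Efficiently avoiding saddle points with zero order methods: no gradients required. arXiv:1910.13021, 2019.
- Y.-P. Hsieh, P. Mertikopoulos, V. Cevher. The limits of min-max optimization algorithms: convergence to spurious non-critical sets. *ICML*, 2021; arXiv:2006.09065.
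- A. Isidori. *Nonlinear Control Systems*, 3rd ed. Springer, 1995.
- C. Jin, P. Netrapalli, M. I. Jordan. What is local optimality in nonconvex-nonconcave minimax optimization? *ICML*, 2020.
- R. Khasminskii. *Stochastic Stability of Differential Equations*, 2nd ed. Springer, 2012.
- F. Kozin, S. Prodromou. Necessary and sufficient conditions for almost sure sample stability of linear Itô equations. *SIAM J. Appl. Math.* 21, 1971.
- H. Nakajima. On analytical properties of delayed feedback control of chaos. *Phys. Lett. A* 232, 1997.
- Y. Nesterov, V. Spokoiny. Random gradient-free minimization of convex functions. *Found. Comput. Math.* 17, 2017.
- Z. Ren, Y. Tang, N. Li. Escaping saddle points in zeroth-order optimization: the power of two-point estimators. *ICML*, 2023.
- H. Shugart, J. M. Altschuler. Negative stepsizes make gradient-descent-ascent converge. arXiv:2505.01423, 2025.
- M. Song, L. Zhang, B. Li, N. He, M. Muehlebach, S. Oh. Zeroth-order optimization at the edge of stability. arXiv:2604.14669, 2026.
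- L. Ziyin, B. Li, J. B. Simon, M. Ueda. SGD can converge to local maxima. *ICLR*, 2022.
- L. Ziyin, B. Li, T. Galanti, M. Ueda. Type-II saddles and probabilistic stability of stochastic gradient descent. arXiv:2303.13093, 2023.

## Appendix A. Complementary Lemmas

**Lemma 3 (Carbery and Wright, 2001, Theorem 8).** Let $P\neq0$ be a real polynomial of degree at most $r$ in independent standard normal variables. Then $\Pr(|P|\le t\|P\|_{L^2})\le Cr\,t^{1/r}$ for all $t>0$, where $C$ is an absolute constant.

Consequently, each moment of $\log(|P|/\|P\|_{L^2})$ is bounded in terms of $r$.

**Lemma 4.** Let $|z|=1$ and let $\Delta$ be a random vector. For $\Psi$ smooth away from the origin, put
$$\mathcal T\Psi=\Psi(z)+\langle\nabla\Psi(z),E\Delta\rangle+\tfrac12\operatorname{tr}\big(\nabla^2\Psi(z)E[\Delta\Delta^\top]\big).$$

1. If $\Psi$ is positively homogeneous of degree $q\in(0,1]$, then $E\Psi(z+\Delta)=\mathcal T\Psi+O(E|\Delta|^3)$.
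2. Suppose that $\Psi(t\,\cdot)=\Psi+\log t$ for $t>0$. Let $\Delta$ be a polynomial of degree at most four in $(\xi,\hat\xi)$ with $E|\Delta|^2\le\varepsilon^2\le1/4$. Then $E\Psi(z+\Delta)=\mathcal T\Psi+O(\varepsilon^3)$ and $E(\Psi(z+\Delta)-\Psi(z))^2=O(\varepsilon^2)$.

The constants depend only on $d$ and on bounds for $\Psi$ and its first three derivatives on the unit sphere.

*Proof.* In part 1, the Taylor remainder is at most $C|\Delta|^3$. This follows from smoothness when $|\Delta|\le1/2$ and from the growth of $\Psi$ otherwise.

In part 2, equivalence of norms on polynomials gives $\Delta=O(\varepsilon)$. Use Taylor's formula on $\{|\Delta|\le1/2\}$. The complement has probability $O(\varepsilon^8)$, and $\log|z+\Delta|$ has bounded fourth moment by Lemma 3 applied to $|z+\Delta|^2$. By Cauchy–Schwarz, the complement contributes $O(\varepsilon^4)$. ∎

### Proof of Lemma 1

Take $z^*=0$, and let $T_0$ be the period.

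*Step 1: all directions grow at rate $\gamma$.* For unit vectors $e,v$, the quantity $e^\top\Phi_{T_0}v$ is a polynomial in the Gaussian variables. Setting all of them except $\xi_0$ to zero leaves
$$e^\top v-h(e^\top S_0^{1/2}\xi_0)(\xi_0^\top S_0^{-1/2}Av),$$
which is a nonzero polynomial because $Av\ne0$. Compactness and Lemma 3 give $E\log|e^\top\Phi_{T_0}v|\ge-C$ uniformly in $e,v$.

Write $\Phi_{k+T_0}=\Phi'\Phi_{T_0}$, where $\Phi'$ is independent of $\Phi_{T_0}$ and distributed as $\Phi_k$. Taking $e$ to be a top right singular vector of $\Phi'$ yields
$$E\log\|\Phi_k\|-C\le E\log|\Phi_{k+T_0}v|\le E\log\|\Phi_{k+T_0}\| .\tag{5}$$

*Step 2: linearisation.* Let $T$ be a multiple of $T_0$. Let $\Theta$ be the random map formed by a block of $T$ iterations, starting at a multiple of $T$, with smoothing parameters at most $\mu$. By (1), its Jacobian has the form of $\Phi_T$, with each $A$ replaced by an average of $\nabla F$ over a probing segment.

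Since $\nabla F$ is bounded, there is a polynomial $\Lambda\ge1$ in the norms of the block's Gaussian vectors such that $\|\nabla\Theta\|,\|\Phi_T\|\le\Lambda$ and all points visited from $z$ have norm at most $\Lambda(|z|+\mu)$. Let $\epsilon_r$ be the supremum of $\|\nabla\Theta(z)-\Phi_T\|$ over $|z|\le r$ and smoothing parameters at most $r$. Then $\epsilon_r\le2\Lambda$, and $\epsilon_r\to0$ almost surely as $r\to0$. For $|z|,|z'|,\mu\le r$,
$$|\Theta(z)-\Theta(z')-\Phi_T(z-z')|\le\epsilon_r|z-z'|,\qquad|\Theta(0)|\le\Lambda\mu .\tag{6}$$

*Step 3: the case $\gamma<0$.* Choose $T$ with $E\log\|\Phi_T\|<0$. Next choose $q\in(0,1]$ with $E\|\Phi_T\|^q<1$, and then $r$ with $\varrho:=E(\|\Phi_T\|+\epsilon_r)^q<1$. For $\mu_0\le r$, define
$$e_j=E\big[|z_{jT}|^q\,\mathbf 1\{|z_{iT}|\le r\text{ for all }i<j\}\big].$$
By (6), $e_{j+1}\le\varrho e_j+C\mu_{jT}^q$. Hence $e_j\le C(|z_0|^q+\mu_0^q)\varrho_1^j$ for some $\varrho_1<1$.

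The probability that some $|z_{jT}|$ exceeds $r$ is at most $r^{-q}\sum_je_j$, which tends to zero with $|z_0|+\mu_0$. On the complementary event, Markov's inequality and the Borel–Cantelli lemma give geometric convergence of $z_{jT}$. The intermediate iterates follow, because the value of $\Lambda$ in block $j$ is almost surely at most $j$ for all large $j$. For quadratic $f$ we have $\epsilon_r=0$, so we may take $r=\infty$.

*Step 4: the case $\gamma>0$.* By (5), there is $T$ with $\inf_{|v|=1}E\log|\Phi_Tv|>0$. Run the algorithm from two distinct points with the same Gaussian vectors, and let $\delta_k$ be the difference of the runs. Since $\delta_{k+1}-\delta_k$ is a multiple of $JB_ku_k$,
$$|\delta_{k+1}|\ge|\delta_k|\sin\angle(\delta_k,JB_ku_k).$$
As $d\ge2$, the logarithm of this sine has uniformly bounded conditional second moment. Thus $\delta_k\ne0$ almost surely, and the variables $X_j=\log(|\delta_{(j+1)T}|/|\delta_{jT}|)$ have uniformly bounded conditional second moments. The same bound holds for $\log|\Phi_Tv|$.

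By (6) and uniform integrability, there are $r,a>0$ such that the conditional mean of $X_j$ is at least $a$ whenever both runs start the block in the ball of radius $r$ and $\mu_{jT}\le r$. On the event that both runs converge to zero, the strong law for martingales would give $\liminf_jj^{-1}\log|\delta_{jT}|\ge a$. This event therefore has probability zero.

The convergence events for distinct initial points are thus pairwise disjoint up to null sets. Only countably many of them can have positive probability. ∎

### Proof of Lemma 2

*Step 1: the candidate.* Lyapunov's theorem gives a symmetric $H$ with $\langle Hw,(Z-ee^\top)w\rangle=-|w|^2$. Young's inequality then gives $2\langle Hw,Zw\rangle\le|He|^2\langle e,w\rangle^2-|w|^2$. After rescaling $H$, there is $a_0>0$ such that
$$2\langle Hw,Zw\rangle\le L^{-1}\langle e,w\rangle^2-a_0|w|^2 .\tag{7}$$
Set $a_1=a_0/(8L|e|)$, $\epsilon=2/\sigma^2$ and $\tau=\epsilon\log(1/\epsilon)$. Let $\eta\in(0,1)$ be a constant to be fixed in Step 2, and put $\nu=\epsilon v/\eta$. Then $\mathcal L=\epsilon^{-1}\mathcal L_0+\mathcal L_1+\mathcal L_2$, where
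$$\mathcal L_0=\nu^2\partial_\nu^2+\eta\nu\partial_e,\qquad\mathcal L_1=\langle Zw,\nabla_w\rangle,\qquad\mathcal L_2=(\epsilon/\eta)U\partial_\nu .$$
Define
$$R=|(w,\nu)|,\quad W=w/R,\quad s=\nu/R,\quad g=\langle e,W\rangle,\quad r=\sqrt{s^2+\epsilon^6},\quad\ell=2-\log r .$$
For small $\epsilon$, we have $1\le\ell\le4\log(1/\epsilon)$ and $r\ell\le C$. Let $\Psi=\Psi_1+\eta\Psi_2+\tau\Psi_3$, with
$$\Psi_1=\log R+\log(1+r),\qquad\Psi_2=(gs+a_1r)\ell,\qquad\Psi_3=\langle W,HW\rangle .$$
This function is smooth away from the origin and satisfies $\Psi(t\zeta)=\Psi(\zeta)+\log t$.

*Step 2: the operator $\mathcal L_0$.* Constants in this step do not depend on $\eta$ or $\epsilon$. For any smooth $\phi$, differentiation gives
$$\nu^2\partial_\nu^2\log R=s^2-2s^4,\qquad\nu^2\partial_\nu^2\phi(s)=s^2(1-s^2)^2\phi''-3s^3(1-s^2)\phi',$$
$$\nu\partial_\nu s=s(1-s^2),\qquad\nu\partial_\nu g=-s^2g,\qquad\nu^2\partial_\nu^2g=(3s^4-s^2)g,$$
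$$\nu\partial_e\log R=sg,\qquad\nu\partial_es=-s^2g,\qquad\nu\partial_eg=s(|e|^2-g^2).$$
With primes denoting derivatives in $s$, we also have
$$r=|s|+O(\epsilon^3),\qquad sr'=r+O(\epsilon^3),\qquad s^2r''=O(\epsilon^3),$$
$$(s\ell)'=\ell+O(1),\qquad s^2(s\ell)''=-s+O(\epsilon^3),$$
$$(r\ell)'=s\ell/r+O(1),\qquad s^2(r\ell)''=-r+O(\epsilon^3\ell).$$
Using $r^2-2r^4-r^2(1-r)^2-3r^3(1-r)=-r^3$, we obtain
$$\nu^2\partial_\nu^2\Psi_1=-r^3+O(\epsilon^3),\qquad\nu\partial_e\Psi_1=sg+O(r^2),$$
$$\nu^2\partial_\nu^2\Psi_2=-sg-a_1r+O(r^3\ell+\epsilon^3\ell),\qquad\nu\partial_e\Psi_2=O(r^2\ell).$$
Moreover, $\mathcal L_0\Psi_3=O(r)$. The terms $\pm\eta sg$ cancel, leaving
$$\mathcal L_0\Psi\le-r^3-\eta a_1r+C(\eta r^2+\eta^2r+\tau r+\epsilon^3\ell).$$
Since $C\eta r^2\le r^3+C^2\eta^2r/4$, we can fix $\eta$ so that, for all small $\epsilon$,
$$\mathcal L_0\Psi\le-\tfrac12\eta a_1r+C\epsilon^3\ell .\tag{8}$$
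From now on, constants may depend on $\eta$.

*Step 3: the other operators.* Write $D=D(W)$. We have $\mathcal L_1\log R=-D$, $\mathcal L_1s=sD$, $\mathcal L_1g=O(1)$ and $\mathcal L_1\Psi_3=2\langle HW,ZW\rangle+2D\Psi_3$. By (7) and $|W|^2=1-s^2$,
$$\mathcal L_1\Psi\le-D+\tau(g^2/L-a_0)+C(\tau D+r\ell).\tag{9}$$
Admissibility gives $U/R=-\omega g+O(\sqrt D+r/\epsilon)$. Also $R\,\partial_\nu\Psi=\eta(g+a_1s/r)\ell+O(1)$. Since $\epsilon\ell La_1|e|\le a_0\tau/2$,
$$\mathcal L_2\Psi\le-\epsilon\ell g^2/L+\tfrac12a_0\tau+C(\epsilon+\epsilon\ell\sqrt D+r\ell).\tag{10}$$

*Step 4: summation.* For small $\epsilon$, we have $Cr\ell\le\eta a_1r/(4\epsilon)$, $C\tau D\le D/2$ and $C\epsilon\ell\sqrt D\le D/2+\epsilon$. Combining (8)–(10) gives
$$\mathcal L\Psi\le-\frac{\eta a_1r}{4\epsilon}+\frac{(\tau-\epsilon\ell)g^2}{L}-\frac{a_0\tau}2+C\epsilon .$$
If $r\le\epsilon$, then $\epsilon\ell\ge\tau$ and the second term is nonpositive. If $r>\epsilon$, the first term is at most $-\eta a_1/4$ and absorbs the second, which is $O(\tau)$. As $\epsilon=o(\tau)$, we conclude that $\mathcal L\Psi\le-a_0\tau/4$ for all sufficiently large $\sigma$.

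Fix such a $\sigma$ and put $V=\exp(q\Psi)$. Then
$$\mathcal LV=qV\big(\mathcal L\Psi+\tfrac12q\sigma^2(v\partial_v\Psi)^2\big).$$
The function $v\partial_v\Psi$ is bounded, so a small $q>0$ completes the proof. ∎

## Appendix B. Proofs of the Theorems and the Proposition

### Proof of Theorem 1

Put $\eta=h\kappa\le1$, so that $h\le\eta$. Fix $T\ge1$ and let $k=\lceil T/h\rceil$. Constants are independent of $h$ and $S$, and only those written $C_T$ depend on $T$. Let $\bar M=E[M_j]=I-hA+\theta h^2A^2$. We use the decomposition into martingale differences
$$\Phi_j-\bar M^j=\sum_{i<j}\bar M^{j-1-i}(M_i-\bar M)\Phi_i .\tag{11}$$

*Upper bound.* We have $E\|M_i-\bar M\|^2\le Ch\eta$. Orthogonality in (11) and Gronwall's inequality give $E\|\Phi_k-e^{-TA}\|^2\le C_T\eta$. By Jensen's inequality, $\limsup_{\eta\to0}\gamma/h\le T^{-1}\log\|e^{-TA}\|$. The right side tends to $\alpha$ as $T\to\infty$.

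*An adapted norm.* Choose $l\in\mathbb C^d\setminus\{0\}$ with $l^\top A=-\lambda l^\top$ and $\operatorname{Re}\lambda=\alpha$. Rescale $S$ so that $h\,\bar l^\top Sl=1$, which does not change $N$. Define Euclidean norms on $\mathbb R^d$ by
$$|z|_*^2=z^\top S^{-1}z,\qquad|z|_\circ^2=\sum_{i=0}^{d-1}|A^iz|_*^2,\qquad V(z)^2=|l^\top z|^2+|z|_\circ^2 .$$
By Cayley–Hamilton, $A$ and $A^{-1}$ have operator norm at most $C$ for $|\cdot|_\circ$, and hence for $V$.

Each coordinate of $S^{-1/2}Ae^{-tA}z$ solves one fixed linear differential equation of order $d$. Equivalence of norms on its solution space gives
$$\int_0^1|Ae^{-tA}z|_*^2\,dt\ge a|z|_\circ^2 .\tag{12}$$
From (1) we also have
$$|Np|_\circ\le C\sqrt\kappa\,|\xi|^2|p|_*,\qquad|l^\top Np|\le h^{-1/2}|\xi|^2|p|_* .\tag{13}$$
Consequently, $|(M_j-I)z|_\circ=O(\sqrt{h\eta})\,|z|_\circ$ and $V((M_j-I)z)=O(\sqrt h)\,V(z)$.

Let $V(z)=1$ and $z_j=\Phi_jz$. By Lemma 4 in the norm $V$, each increment of $\log V(z_j)$ has conditional mean and second moment $O(h)$. Therefore
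$$E(\log V(z_k))^2\le C_T .\tag{14}$$
Put $p_j=A(I-\theta h\hat N_jA)z_j$ and $\bar p_j=Ae^{-jhA}z$. Applying (11) in the norm $|\cdot|_\circ$ gives $E|p_j-\bar p_j|_*^2\le C_T\eta$ for $j\le k$.

*Lower bound.* Let $\varrho=1+h\lambda+\theta h^2\lambda^2$. The quantity $l^\top z_{j+1}-\varrho\,l^\top z_j$ equals $-h\,l^\top N_jp_j$ minus its conditional mean. By (13) and orthogonality,
$$\varrho^{-k}l^\top z_k=l^\top z+X+Y,\qquad X=-h\sum_{j<k}\varrho^{-j-1}l^\top(N_j-I)\bar p_j,\qquad E|Y|^2\le C_T\eta .$$
The summands of $X$ are independent and centred. Their second moments sum to at most $C_T$, and their third absolute moments sum to at most $C_T\sqrt h$. By (2), $E|l^\top(N-I)p|^2\ge h^{-1}|p|_*^2$. Keeping only the terms with $jh<1$ and using (12), we obtain $E|X|^2\ge a|z|_\circ^2$ for small $h$.

Take any sequence of triples $(h,S,z)$ with $\eta\to0$ and $V(z)=1$. By the Lyapunov central limit theorem, along a subsequence $\varrho^{-k}l^\top z_k$ converges in law to a Gaussian vector $\Gamma\in\mathbb C\cong\mathbb R^2$ with $E|\Gamma|^2\ge a$. Lemma 3, applied to its real or imaginary part, gives $E\log|\Gamma|\ge-C$.

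Now $V(z_k)\ge|l^\top z_k|$ and $|\varrho|^k\to e^{\alpha T}$. Together with the uniform integrability in (14), this gives $\liminf E\log V(z_k)\ge\alpha T-C$. Since the sequence was arbitrary, for all sufficiently small $\eta$,
$$\inf_{V(z)=1}E\log V(\Phi_kz)\ge\alpha T-C-1 .$$
Iterating over blocks gives $k\gamma\ge\alpha T-C-1$. Letting $\eta\to0$ and then $T\to\infty$ proves the lower bound. The last assertion follows from Lemma 1. ∎

### Proof of Theorem 2

For $S=S_\kappa(b,c)$, formula (1) gives
$$N=\sqrt\kappa\,\chi\,bc^\top+O(\kappa^{1/4}),\qquad\chi=(b^\top\xi)(c^\top\xi),\tag{15}$$
where $E\chi=0$ and $E\chi^2=1$. Let $h\kappa=K$, $|z|=1$ and $\Delta=(M_0-I)z$. Then
$$E\Delta=-hAz+O(h^2),\qquad\Delta=-\sqrt{Kh}\,\chi\,(c^\top Az)\,b+O(h^{3/4}).\tag{16}$$

It suffices to find linear coordinates $(w,v)$ with three properties:

- $v$ is a nonzero multiple of $c^\top Az$;
- $b$ lies on the $v$-axis;
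- the flow $\dot z=-Az$ reads $\dot w=Zw+ve$, $\dot v=U$, with $Z$, $e$ and $U$ as in Lemma 2.

Indeed, (3) is then the operator $\mathcal L$ with $\sigma^2=K(c^\top Ab)^2$. Lemmas 2 and 4 give $EV(M_0z)\le(1-ah)V(z)$ for large $K$ and small $h$. Applying this to a basis gives $E\|\Phi_k\|^q\le C(1-ah)^k$, and hence $\gamma\le-ah/q$. The strict inequality $\mathcal GV<0$ on the sphere persists for nearby Jacobians, and (16) is locally uniform in $A$. This proves the neighbourhood claim as well.

*Case 1.* As its eigenvalues are distinct, $A$ has a real cyclic unit vector $b$. The linear map
$$c\mapsto P(t)=c^\top\operatorname{adj}(tI+A)\,b$$
is then injective, so it maps onto the real polynomials of degree less than $d$. Choose a unit vector $c$ for which $P$ is a positive multiple of $(t+1)^{d-2}$. Expanding $c^\top(tI+A)^{-1}b$ at infinity shows that $c^\top b=0$ and $c^\top Ab<0$. Evaluating it at zero gives $c^\top A^{-1}b=P(0)/\det A>0$.

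Put $w_1=c^\top z$, $v=-c^\top Az$ and $\mathcal W=\{w_1=v=0\}$. Every $z$ has a unique decomposition
$$z=w_1\frac{A^{-1}b}{c^\top A^{-1}b}+w_2-v\frac{b}{c^\top Ab},\qquad w_2\in\mathcal W .$$
In these coordinates, the flow reads
$$\dot w_1=v,\qquad\dot w_2=Z_2w_2+ve_2,\qquad\dot v=-\omega w_1+O(|w_2|+|v|),$$
for some $Z_2$ and $e_2$, with $\omega=-c^\top Ab/(c^\top A^{-1}b)>0$.

If $Z_2w_2=\lambda w_2$ with $w_2\neq0$, then $(\lambda I+A)w_2\in\mathbb Cb$ and $c^\top w_2=0$. Hence
$$0=\det\begin{pmatrix}\lambda I+A&b\\c^\top&0\end{pmatrix}=-P(\lambda),$$
so $\lambda=-1$. Thus $Z_2$ is Hurwitz, and we can choose coordinates on $\mathcal W$ in which $\langle w_2,Z_2w_2\rangle\le-a|w_2|^2$.

Take $Z=\operatorname{diag}(0,Z_2)$ and $e=(1,e_2)$. The quadratic form of $Z-ee^\top$ is negative definite, so this matrix is Hurwitz. Since $D(w)\ge a|w_2|^2$, the drift of $v$ is admissible for a large enough $L$.

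If $d=2$, the variable $w_2$ is absent. For any orthonormal pair, $P$ is the constant $-c^\top Ab$. When this constant is nonzero, the same coordinates give $\omega=\det A>0$.

*Case 2.* Here $A$ is skew-symmetric. Choose a unit vector $c=(0,c_2)$, where $c_2$ has a nonzero component along every right singular vector of $Q$. Put $b=Ac/|Ac|$, which lies in the space of the first player. Then $B$ is block diagonal.

Let $v=b^\top z=-c^\top Az/|Ac|$ and $w=z-vb\in b^\perp$. The flow reads $\dot w=Zw+ve$, $\dot v=-\langle e,w\rangle$, where $e=-Ab$ and $Z$ is the skew-symmetric compression of $-A$ to $b^\perp$.

Suppose that $Z-ee^\top$ has an eigenvalue with nonnegative real part. Its eigenvector $w$ must satisfy $e^\top w=0$, so $w$ is an eigenvector of $A$ orthogonal to $b$. However, the first block of any eigenvector of $A$ is a nonzero multiple of a left singular vector of $Q$, and $b$ is orthogonal to none of these. Hence $Z-ee^\top$ is Hurwitz. ∎

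### Proof of Theorem 3

*Reduction.* By (1), $\gamma$ depends on $(A,S)$ only through the orthogonal similarity class of $A_S=S^{-1/2}AS^{1/2}$. For real $2\times2$ matrices, this class is determined by the trace, the determinant and the Frobenius norm. This follows by splitting a matrix into its scalar, skew-symmetric and traceless symmetric parts.

Put $\lambda=-\operatorname{tr}A$ and $\omega=\sqrt{-\det A}$. Since $\|A_S\|_F^2\ge\operatorname{tr}A^2=\lambda^2+2\omega^2$, there is $\kappa'\in[1,C\kappa]$ with $\|A_S\|_F^2=\lambda^2+\omega^2(\kappa'+1/\kappa')$. We may therefore assume that
$$A=-\begin{pmatrix}\lambda&\omega\\\omega&0\end{pmatrix},\qquad S=\operatorname{diag}(\kappa',1).$$

Suppose that $\gamma\le0$ along a sequence with $h\to0$ and $h\kappa'\to K'<\infty$. As $\alpha>0$, Theorem 1 excludes $K'=0$. For $K'>0$, the limiting generator $\mathcal G$ is that of the diffusion $z_t=(v_t,w_t)$ given by
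$$dv=(\lambda v+\omega w)\,dt+\sigma v\,dW_t,\qquad dw=\omega v\,dt,\qquad\sigma^2=K'\omega^2,$$
where $W_t$ is a Brownian motion.

*The diffusion expands.* Put $\mathcal E_t=\exp((\lambda-\sigma^2/2)t+\sigma W_t)$. Itô's formula gives
$$d(vw/\mathcal E)=\omega(v^2+w^2)\,\mathcal E^{-1}dt .$$
Thus, once $vw\ge0$, the product is positive at all later times. Where $vw\ne0$, the variable $X=\log|v/w|$ satisfies
$$dX=\big(-2\omega\operatorname{sign}(vw)\sinh X+\lambda-\sigma^2/2\big)dt+\sigma\,dW_t .$$
In the region $vw<0$, this equation explodes almost surely in finite time by Feller's test, so the process leaves that region.

The induced process on the projective line therefore has a unique invariant law $\pi$. It is carried by $\{vw>0\}$, where $X$ has density proportional to
$$\exp\big(\sigma^{-2}[-4\omega\cosh X+(2\lambda-\sigma^2)X]\big).$$
On this region, $d\log|w|=\omega e^Xdt$, and $\log(|z|/|w|)$ is a $\pi$-integrable function of the direction. Stationarity gives
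$$\int\mathcal G\log|z|\,d\pi=\omega\int e^X\,d\pi>0 .$$
Expected time averages of a uniquely ergodic Feller process on a compact space converge uniformly in the initial state. Hence there is $T$ with $\min_{|z|=1}E_z\log|z_T|>0$.

*Return to the iteration.* Put $\Psi(z)=T^{-1}\int_0^TE_z\log|z_t|\,dt$. This function is smooth away from the origin, because the flow is linear and both it and its inverse have all moments. It satisfies $\Psi(tz)=\Psi(z)+\log t$ and
$$\mathcal G\Psi=T^{-1}\big(E_z\log|z_T|-\log|z|\big)\ge a>0 .$$
By (16) and Lemma 4, eventually along the sequence we have $E\Psi(M_0z)\ge\Psi(z)+ah/2$ for all $z\neq0$. Thus $\gamma>0$, a contradiction. Lemma 1 completes the proof. ∎

### Proof of Theorem 4

Let $|g_1''|,|g_2''|\le L_0$. Use the coordinates $w=y-y^*$ and $v=\partial_yf=x-g_2'(y)$. The map $z\mapsto\zeta=(w,v)$ is bi-Lipschitz and sends $z^*$ to zero. Moreover, $F=(\partial_xf,-v)$ and
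$$|\partial_xf-\varphi(y)|\le L_0|v|,\qquad\varphi(y)=\omega w\ \text{ for some }\omega\in[a_*,1+L_0^2].\tag{17}$$

First consider one iteration with $\mu=0$, interpreted through (1). Then $\hat z-z=O(\sqrt h)|\zeta|$, and the increment is $-hNF(\hat z)$, where
$$N=\begin{pmatrix}\xi_1^2&\sqrt\kappa\,\xi_1\xi_2\\\xi_1\xi_2/\sqrt\kappa&\xi_2^2\end{pmatrix},\qquad\kappa=K/h .$$
Since $N$ is independent of $\hat z$, we have, uniformly in $z$,
$$\Delta w=h\xi_2^2v+O(h^{3/2})|\zeta|,\qquad\Delta x=\sqrt{Kh}\,\xi_1\xi_2v+O(h)|\zeta|,$$
$$E\Delta x=-h\,\partial_xf+O(h^{3/2})|\zeta| .$$
Also $|\Delta v-\Delta x|\le L_0|\Delta w|$. By (17), $E\Delta v=hU+O(h^{3/2})|\zeta|$ for a number $U$ with $|U+\omega w|\le2L_0|v|$.

Lemma 2 therefore applies with $Z=0$, $e=1$, $\sigma^2=K$ and an $L$ independent of $K$. For large $K$ and small $h$, Lemma 4 gives $EV(\zeta+\Delta\zeta)\le(1-ah)V(\zeta)$.

By (1), using $\mu_k$ in place of zero changes the next iterate by $O(\mu_k)$, because $|u|\le|\xi|$ and $hN=O(1)$. The function $V$ is globally $q$-Hölder, being smooth away from the origin and homogeneous of degree $q\le1$. Hence
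$$EV(\zeta_{k+1})\le(1-ah)\,EV(\zeta_k)+C\mu_k^q .$$
Since $V(\zeta)$ is comparable to $|z-z^*|^q$, this proves (4). For $\mu_k=\mu_0\beta^k$, the right side of (4) decays geometrically. Markov's inequality and the Borel–Cantelli lemma give the almost sure statement. ∎

### Proof of Theorem 5

For orthonormal $b,c$ with $c^\top Ab\ne0$, let
$$\Pi(b,c)=I-\frac{bc^\top A}{c^\top Ab}.$$
This is the projection along $b$ onto $\{z:c^\top Az=0\}$.

*Step 1: some product of these projections is zero.* It suffices to show that each vector is annihilated by some product. We can then annihilate the first basis vector, the resulting image of the second, and so on.

If $z\neq0$ is not an eigenvector of $A$, take $b=z/|z|$ and a unit vector $c\perp b$ with $c^\top Ab\ne0$. Then $\Pi(b,c)z=0$.

If $z$ is an eigenvector, take a unit vector $b$ that is not one. Neither $z$ nor $Ab$ is parallel to $b$, so there is a unit vector $c\perp b$ with $c^\top z\ne0$ and $c^\top Ab\ne0$. The vector $z'=\Pi(b,c)z$ satisfies $c^\top Az'=0$ and $c^\top z'\ne0$. Since $A$ is invertible, $z'$ is not an eigenvector, and the previous case applies.

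*Step 2: the block diagonal version.* Write $Az=(F_1(z),F_2(z))\in\mathbb R^n\times\mathbb R^m$. Suppose that $F_2(x,y)\notin\mathbb RF_2(x',y)$. Take $b$ proportional to $(x-x',0)$ and $c=(0,c_2)$, with $c_2$ orthogonal to $F_2(x',y)$ but not to $F_2(x,y)$. Then $\Pi(b,c)$ sends $(x,y)$ to $(x',y)$.

By the rank assumption, $F_2(\cdot,y)$ ranges over an affine space of dimension at least two. Given $x$ and $x''$, we can thus choose $x'$ with
$$F_2(x',y)\notin\mathbb RF_2(x,y)\cup\mathbb RF_2(x'',y).$$
If $F_2(x,y)\ne0$, two projections then send $(x,y)$ to $(x'',y)$. So $x$ can be moved anywhere when $F_2\ne0$. By symmetry, $y$ can be moved anywhere when $F_1\ne0$.

Now let $z\ne0$. By symmetry, assume $F_2(z)\ne0$. Since $\nabla_{xx}^2f(z^*)\ne0$, we can move to a point $(x',y)$ with $F_1\ne0$. Since $\nabla^2_{yy}f(z^*)$ and $\nabla_{xy}^2f(z^*)$ are nonzero, we can next move to a point $(x',y')$ with $F_2(x',y')\ne0$ and $F_1(0,y')\ne0$. From there we move to $(0,y')$ and then to zero. All the pairs used give block diagonal matrices.

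*Step 3: the algorithm realises the projections.* Fix a list of $p$ pairs with $\Pi_p\cdots\Pi_1=0$. For one such pair, put $t=c^\top Ab$ and $\kappa=s^2/h^2$. By (15), as $h\to0$ the one-step matrix converges, in all moments, to
$$\Pi+X(I-\Pi),\qquad X=1-st\chi(1-\theta st\hat\chi).$$
We have $EX=1$ and $E(X-1)^2=s^2t^2+O(s^4)$. The inequality
$$\big||1+r|^{1/2}-1-r/2+r^2/8\big|\le C|r|^3$$
gives $E|X|^{1/2}=1-s^2t^2/8+O(s^3)$. For small $s$, this is at most some $\varrho<1$ for every pair in the list.

Form a period by using each pair $j$ times in succession. Its limiting matrix is a product of the factors $\Pi_i+Y_i(I-\Pi_i)$, where the $Y_i$ are independent and $E|Y_i|^{1/2}\le\varrho^j$. When we expand this product, the only term containing no $Y_i$ is zero. Therefore
$$\lim_{h\to0}E\|\Phi_{pj}\|^{1/2}\le C\varrho^j,$$
with $C$ independent of $j$. Fix $j$ with $C\varrho^j<1/2$. Jensen's inequality gives $\gamma\le-2\log2/(pj)$ for all small $h$. This proves parts 1 and 2.

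*Step 4: the exception.* If $A=-\lambda I$ with $\lambda>0$, then for every $B_k$,
$$\det M_k=1+\lambda h|\xi_k|^2+\theta\lambda^2h^2(\xi_k^\top\hat\xi_k)^2 .$$
Thus $\gamma\ge d^{-1}E\log\det M_0>0$, and Lemma 1 applies. ∎

### Proof of Proposition 1

Here $A$ is a rotation by a right angle. Let $|z|=1$, $p=Az$ and $\Delta=(M_0-I)z$. Then $\Delta=O(h)$ and $E\Delta=-hp-\theta h^2z$. The Hessian of $\log|\cdot|$ at $z$ is $pp^\top-zz^\top$. By (2) and Lemma 4,
$$E\log|M_0z|=h^2\Omega(z)+O(h^3),\qquad\Omega=1-\theta+\tfrac12(p^\top Bp-z^\top Bz)\,p^\top B^{-1}p .$$
Writing $p=(\cos\phi,\sin\phi)$, we have
$$p^\top Bp-z^\top Bz=(\kappa-1)\cos2\phi,\qquad p^\top B^{-1}p=\frac{\kappa+1-(\kappa-1)\cos2\phi}{2\kappa}.$$
The angular mean of $\Omega$ is therefore $\bar\Omega=1-\theta-(\kappa-1)^2/(8\kappa)$.

We finish with the usual averaging correction. Since $\bar\Omega-\Omega$ has mean zero, it is the derivative along the rotation $\dot z=-Az$ of a smooth function $\psi$ of the direction. Applying Lemma 4 to $\Psi=\log|z|+h\psi$ gives
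$$E\Psi(M_0z)-\Psi(z)=h^2\bar\Omega+O(h^3)$$
uniformly in $z$. Summing over iterations and using (5) proves the formula. ∎
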